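# Bordering a completely positive factorization by one plane rotation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose a symmetric matrix has leading entry one and a nonnegative first column, and a completely positive factorization of the complementary principal block is known. Bomze gave two sufficient conditions under which this factorization extends to the whole matrix. We derive both theorems, at full strength, from one short lemma which rests on Pythagoras' theorem and a plane rotation. Changing the angle of rotation relaxes the second condition, and covers some matrices whose Schur complement is not completely positive.

**Key words.** Completely positive matrix, bordering, isometry.

## 1 Introduction

A matrix $X$ is *completely positive* if $X=F^\top F$ for some entrywise nonnegative, possibly rectangular $F$. Such an identity is a *cp factorization*. We refer to [1] for the general theory and to [4] for its role in optimization.

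Our notation follows [2]. Vectors are boldface columns, $\mathbf o$ and $O$ are the zero vector and the zero matrix, and $\mathbf e_1$ is the first coordinate vector. Inequalities are entrywise, and $\sqrt A$ is the positive-semidefinite root of a positive-semidefinite matrix $A$. A possibly rectangular matrix $W$ is an *isometry* if it preserves Euclidean norms, or equivalently if $W^\top W=I$. For Kronecker products of vectors, recall that
$$(\mathbf f\otimes\mathbf g)^\top(\mathbf f'\otimes\mathbf g')=(\mathbf f^\top\mathbf f')(\mathbf g^\top\mathbf g').\tag{1}$$

Bomze [2] asked when a cp factorization of a principal block extends to a matrix with one more row and column. His main results are two sufficient conditions, Theorems 3.1 and 7.1 of [2], which he proves separately. The first rests on a formula for a matrix square root. The second uses that formula, inverts the roots, and evaluates the Gram matrix of a Kronecker block matrix block by block, up to a diagonal scaling. We know of no other proofs.

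We show that the two theorems are instances of one statement, and that this statement needs no blockwise evaluation. After splitting off two coordinates, all that is left to check is
$$(a\sigma-b\tau)^2+(b\sigma+a\tau)^2=\sigma^2+\tau^2\qquad\text{if }a^2+b^2=1.\tag{2}$$
The saving is greatest for Theorem 7.1. The original proof of Theorem 3.1 is already brief, and the gain there is that a separate argument is no longer needed.

Section 2 fixes the setting and discusses earlier work. Section 3 proves the lemma and both theorems, without using any result from the literature. Section 4, which is not needed for these proofs, varies the angle of rotation.

## 2 Motivation and setting

Throughout,
$$Y=\begin{bmatrix}1&\mathbf x^\top\\ \mathbf x&X\end{bmatrix},\qquad \mathbf x\in\mathbb R^n_+,\qquad X=F^\top F,$$
where $F\ge O$ is a known $r\times n$ matrix. If $F^\top\mathbf y=\mathbf x$ and $\|\mathbf y\|\le1$, then
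$$Y=L^\top L\qquad\text{with}\qquad L=\begin{bmatrix}\sqrt{1-\mathbf y^\top\mathbf y}&\mathbf o^\top\\ \mathbf y&F\end{bmatrix}.\tag{3}$$
For $\mathbf y\ge\mathbf o$ this is the cp factorization of Salce and Zanardo [8]. If $\mathbf y$ has negative entries, we may multiply $L$ from the left by an isometry, which leaves $L^\top L$ unchanged.

Moving a factor into the nonnegative orthant by an isometry is a classical idea; see [1, 3, 5]. So and Xu [10, Lem. 2.3] use a Householder reflection [7] for this purpose, and Groetzner and Dür [6] search for a suitable orthogonal matrix iteratively. The matrices $C$ and $D$ below, and their Kronecker arrangement, are due to Bomze [2], who adapts a construction from [9, Prop. 2.1]. Our contribution is to read this arrangement as a plane rotation, and to observe that it contains both theorems.

## 3 Two factorizations from one isometry

### 3.1 The isometry

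The following lemma makes no assumption on the signs of any vector or matrix entries.

**Lemma 3.1** *Let $\bar{\mathbf u}\in\mathbb R^k$ and $\bar{\mathbf v}\in\mathbb R^m$ be unit vectors, and let $a,b\ge0$ with $a^2+b^2=1$. Put $\mathbf u=a\bar{\mathbf u}$, $\mathbf v=b\bar{\mathbf v}$ and*
$$C=I_k-\frac{\mathbf u\mathbf u^\top}{1+b},\qquad D=I_m-\frac{\mathbf v\mathbf v^\top}{1+a},\qquad W=\begin{bmatrix}\mathbf u^\top&-\mathbf v^\top\\ \bar{\mathbf v}\otimes C&D\otimes\bar{\mathbf u}\end{bmatrix}.$$
*Then*

*(a) $C=\sqrt{I_k-\mathbf u\mathbf u^\top}$ and $D=\sqrt{I_m-\mathbf v\mathbf v^\top}$;*

*(b) $W$ is an isometry which maps $[\mathbf u^\top\,|-\mathbf v^\top]^\top$ to $\mathbf e_1$;*

*(c) if $S^\top S+T^\top T=X$ and $S^\top\mathbf u-T^\top\mathbf v=\mathbf x$, then $Y=H^\top H$ with*
$$H=\begin{bmatrix}1&\mathbf x^\top\\ \mathbf o&G\end{bmatrix},\qquad G=\bar{\mathbf v}\otimes(CS)+(DT)\otimes\bar{\mathbf u}.\tag{4}$$

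**Proof.** (a) Both $C$ and $I_k-\mathbf u\mathbf u^\top$ fix every vector orthogonal to $\bar{\mathbf u}$. Since $a^2=1-b^2$, they multiply $\bar{\mathbf u}$ by $b$ and $b^2$, respectively. The same holds for $D$ and $I_m-\mathbf v\mathbf v^\top$, with $\bar{\mathbf v}$ and $a$ in place of $\bar{\mathbf u}$ and $b$.

(b) Hence, for $\sigma,\tau\in\mathbb R$, $\mathbf s\perp\bar{\mathbf u}$ and $\mathbf t\perp\bar{\mathbf v}$,
$$W\begin{bmatrix}\sigma\bar{\mathbf u}+\mathbf s\\ \tau\bar{\mathbf v}+\mathbf t\end{bmatrix}=\begin{bmatrix}a\sigma-b\tau\\ (b\sigma+a\tau)\,\bar{\mathbf v}\otimes\bar{\mathbf u}+\bar{\mathbf v}\otimes\mathbf s+\mathbf t\otimes\bar{\mathbf u}\end{bmatrix}.\tag{5}$$
By (1), the three Kronecker products are mutually orthogonal, with norms $1$, $\|\mathbf s\|$ and $\|\mathbf t\|$. So by (2), the image has squared norm $\sigma^2+\tau^2+\|\mathbf s\|^2+\|\mathbf t\|^2$, as does the argument. For $(\sigma,\tau)=(a,-b)$ and vanishing $\mathbf s,\mathbf t$, the image is $\mathbf e_1$.

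(c) The hypotheses say that $Y=K^\top K$ for $K=\begin{bmatrix}\mathbf u&S\\-\mathbf v&T\end{bmatrix}$. Now $H=WK$, and $W$ is an isometry. $\square$

### 3.2 One additional row

**Theorem 3.2** (Bomze [2, Thm. 3.1]) *Let $F^\top\mathbf y=\mathbf x$ with $\mathbf y^\top\mathbf y\le1$, and assume*
$$\mathbf y\mathbf x^\top\le\Big(1+\sqrt{1-\mathbf y^\top\mathbf y}\Big)F.\tag{6}$$
*Then*

*(a) the $r\times n$ matrix $G=\sqrt{I_r-\mathbf y\mathbf y^\top}\,F$ is nonnegative;*

*(b) $H=\begin{bmatrix}1&\mathbf x^\top\\ \mathbf o&G\end{bmatrix}$ gives a cp factorization $Y=H^\top H$.*

**Proof.** Use Lemma 3.1 with $m=1$, $\bar{\mathbf v}=1$, $\mathbf u=\mathbf y$, $S=F$ and $T=\mathbf o^\top$ (if $\mathbf y=\mathbf o$, any unit vector serves as $\bar{\mathbf u}$). Then $b=\sqrt{1-\mathbf y^\top\mathbf y}$, and the block $G$ in (4) is
$$CF=\sqrt{I_r-\mathbf y\mathbf y^\top}\,F=F-\frac{\mathbf y\mathbf x^\top}{1+b},$$
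which is nonnegative by (6). $\square$

In this case the factorization can also be seen without Kronecker products. For $\mathbf h^\top=[1+b\,|\,\mathbf y^\top]$ and $L$ as in (3), we have $\mathbf h^\top\mathbf h=2(1+b)$ and $\mathbf h^\top L=[1+b\,|\,\mathbf x^\top]$, so
$$\Big(I-\frac{2\,\mathbf h\mathbf h^\top}{\mathbf h^\top\mathbf h}\Big)L=\begin{bmatrix}-1&-\mathbf x^\top\\ \mathbf o&F-\frac{\mathbf y\mathbf x^\top}{1+b}\end{bmatrix}.$$
Up to the sign of its first row, Bomze's factor is therefore a Householder reflection of the factor of Salce and Zanardo.

### 3.3 Larger increments

**Theorem 3.3** (Bomze [2, Thm. 7.1]) *Let $F^\top\mathbf y=\mathbf x$ with $\|\mathbf y\|=1$, where*
$$\mathbf y=\begin{bmatrix}\mathbf u\\-\mathbf v\end{bmatrix},\qquad F=\begin{bmatrix}S\\T\end{bmatrix},\qquad \mathbf u\in\mathbb R^k_+\setminus\{\mathbf o\},\quad\mathbf v\in\mathbb R^m_+\setminus\{\mathbf o\},$$
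*and $S$ has $k$ rows. Put $a=\|\mathbf u\|$, $b=\|\mathbf v\|$, $\bar{\mathbf u}=\mathbf u/a$, $\bar{\mathbf v}=\mathbf v/b$ and $\gamma=b/a$. Then the matrices $C$ and $D$ of Lemma 3.1 are the square roots of $I_k-\mathbf u\mathbf u^\top$ and $I_m-\mathbf v\mathbf v^\top$. Moreover, with*
$$Q=\Big[\frac{\mathbf v}{a}\otimes C\ \Big|\ D\otimes\frac{\mathbf u}{b}\Big],\qquad\Delta=\begin{bmatrix}\gamma I_k&O\\O&\gamma^{-1}I_m\end{bmatrix},\qquad G=Q\Delta^{-1}F,$$

*(a) the equation $F^\top\mathbf y=\mathbf x$ reads $S^\top\mathbf u-T^\top\mathbf v=\mathbf x$, and $G\ge O$ is equivalent to*
$$\bar{\mathbf v}\otimes(CS)+(DT)\otimes\bar{\mathbf u}\ge O;$$

*(b) $X-\mathbf x\mathbf x^\top=G^\top G$, so this Schur complement is completely positive if $G\ge O$;*

*(c) $H=\begin{bmatrix}1&\mathbf x^\top\\ \mathbf o&G\end{bmatrix}$ satisfies $H^\top H=Y$, which is a cp factorization if $G\ge O$.*

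**Proof.** The square roots are given by Lemma 3.1(a). Since $\mathbf v/a=\gamma\bar{\mathbf v}$ and $\mathbf u/b=\gamma^{-1}\bar{\mathbf u}$, we have $Q\Delta^{-1}=[\bar{\mathbf v}\otimes C\,|\,D\otimes\bar{\mathbf u}]$, so $G$ is the matrix in (4). This gives (a). Lemma 3.1(c) gives (c), and (b) is the lower right block of $H^\top H=Y$. $\square$

## 4 Towards non-triangular factors

Both theorems require a completely positive Schur complement. At the end of [2], non-triangular factors are suggested as a way around this restriction. Formula (5) supplies a family of them, because the angle of rotation need not be the one determined by $\mathbf y$.

**Proposition 4.1** *In the setting of Theorem 3.3, choose $c\in[0,a]$ and put*
$$d=\sqrt{1-c^2},\qquad\lambda=\frac{a-c}{b+d},\qquad\mathbf p=c\,S^\top\bar{\mathbf u}-d\,T^\top\bar{\mathbf v},$$
$$R=G+\lambda\,(\bar{\mathbf v}\otimes\bar{\mathbf u})(\mathbf x+\mathbf p)^\top.$$
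*If $\mathbf p\ge\mathbf o$ and $R\ge O$, then*
$$H_c=\begin{bmatrix}ac+bd&\mathbf p^\top\\(ad-bc)\,\bar{\mathbf v}\otimes\bar{\mathbf u}&R\end{bmatrix}$$
*gives a cp factorization $Y=H_c^\top H_c$.*

**Proof.** Since $c\le a$ and $d\ge b$, we have $H_c\ge O$. Let $W'$ be the isometry of Lemma 3.1 for $\bar{\mathbf u},\bar{\mathbf v}$, with $(c,d)$ in place of $(a,b)$. As $[\mathbf y\,|\,F]^\top[\mathbf y\,|\,F]=Y$, it suffices to show $W'[\mathbf y\,|\,F]=H_c$.

The first column follows from (5) for $W'$, with $(\sigma,\tau)=(a,-b)$. Next, decompose the $j$th column of $F$ as in (5), so that $x_j=a\sigma-b\tau$. Its image under $W'$ has first entry $c\sigma-d\tau=p_j$. The remaining entries differ from the $j$th column of $G$ by $\bar{\mathbf v}\otimes\bar{\mathbf u}$ times
$$(d-b)\sigma-(a-c)\tau=\lambda\big[(a+c)\sigma-(b+d)\tau\big]=\lambda(x_j+p_j),$$
where we used $d^2-b^2=a^2-c^2$. $\square$

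The choice $c=a$ returns the factor of Theorem 3.3. For $c<a$, as long as $\mathbf p\ge\mathbf o$, a nonnegative matrix is added to $G$. To see that this can help, take
$$F=\begin{bmatrix}8&1&9\\1&8&9\\0&0&9\end{bmatrix},\qquad\mathbf y=\frac13\begin{bmatrix}2\\2\\-1\end{bmatrix},\qquad Y=\begin{bmatrix}1&6&6&9\\6&65&16&81\\6&16&65&81\\9&81&81&243\end{bmatrix}.$$
Here $X-\mathbf x\mathbf x^\top$ has the entry $16-36<0$, so Theorems 3.2 and 3.3 yield no cp factorization, whichever factor of $X$ is used. Nor does (3) for this $F$, since $\mathbf y$ is the only solution of $F^\top\mathbf y=\mathbf x$. However, $c=4\sqrt2/9$ and $d=7/9$ give
$$H_c=\begin{bmatrix}23/27&4&4&1\\10/27&7&0&11\\10/27&0&7&11\end{bmatrix}\ge O,\qquad H_c^\top H_c=Y.$$
The example serves only to separate the sufficient conditions, since every nonnegative positive-semidefinite matrix of order four is completely positive [1].
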